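# A Short Proof of Consistency for Self-Consistent Density Estimation with Errors-in-Variables

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the consistency theorem of Zhang, Hu, and Feng for the self-consistent deconvolution estimator. The assumptions are theirs: an integrable characteristic function of the target, a nonvanishing ordinary smooth or super smooth characteristic function of the error, and a slowly growing cutoff. The conclusion is strengthened to uniform convergence in mean. The proof integrates one inequality, read off from the self-consistency equation. Their other three theorems are also examined. The risk bounds are proved with the super smooth cutoff restricted to its stated constant, except for the pointwise bound in two parameter ranges. In one range that bound is shown to be false, and in the other it is obtained up to a logarithmic factor.

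## 1. Introduction

Watson and Leadbetter [1] found the kernel that minimizes the mean integrated square error of a density estimator. This kernel depends on the unknown density. Bernacchia and Pigolotti [2] removed the dependence by solving a fixed-point equation and proved consistency of the resulting self-consistent estimator. Purkayastha and Song [3] gave a multivariate consistency theorem. Duval and Kappus [4] and Ammous et al. [5] bounded the integrated risk of related estimators, which threshold the empirical characteristic function at the higher level $\sqrt{\log n/n}$.

We are concerned with independent observations $Y_1,\dots,Y_n$ from the model

$$Y=X+\varepsilon, \tag{1}$$

where $X$ has an unknown density $f$ and the error $\varepsilon$ is independent of $X$. Linear Fourier estimators of $f$ are classical; see, for example, Liu and Taylor [6]. Neumann [7] and Johannes [8] studied the case where the error law is estimated from a separate sample. Zhang et al. [9] adapted the self-consistent method to (1). We take their consistency result, Theorem 1 of [9], as the main theorem, and we know of no earlier proof of it other than theirs.

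In the present paper we work with the fixed-point equation instead of its explicit solution. The equation shows that the self-consistent correction moves the empirical characteristic function by at most $2/\sqrt n$, for every sample and every frequency. One integration then proves the main theorem in full, for both kinds of error at once. The root formula and the product of the roots are in [2, Appendix 2], and an estimate of order $n^{-1/2}$ occurs inside the integrals of [9, (A.7)]. Our contribution to this theorem is the shorter argument.

For completeness we also treat Theorems 3, 4, and 6 of [9], keeping their numbers. The integrated risk bounds follow from the same inequality. The pointwise statements need an additional argument, because the proof in [9] treats a data-dependent kernel as nonrandom. None of this is used for the main theorem.

Section 2 states the results, and Section 3 gives two counterexamples. The Appendix contains all proofs, beginning with that of the main theorem.

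## 2. Methodology and the Main Results

### 2.1. Error Distribution Is Known

Write $\phi_f$, $\phi_\varepsilon$, and $\phi_Y=\phi_f\phi_\varepsilon$ for the characteristic functions, $\|\cdot\|$ for the norm of $L^2(\mathbb R)$, and $a_+=\max(a,0)$. As in [9], we assume throughout that, for large $|t|$,

$$|\phi_\varepsilon(t)|^{-2}\asymp v(t):=(1+t^2)^{\beta_0}e^{2b|t|^\beta}, \tag{2}$$

where $b>0$, $\beta\ge0$, $\beta_0\in\mathbb R$, and $\beta_0>0$ if $\beta=0$. The error is *super smooth* if $\beta>0$ and *ordinary smooth* if $\beta=0$. The class $\mathcal F_{r,a,\delta}(m)$ consists of the densities with

$$\int|\phi_f|^2w\le m,\qquad w(t):=(1+t^2)^\delta e^{2a|t|^r}, \tag{3}$$

where $a,m>0$, $r\ge0$, $\delta\in\mathbb R$, and $\delta>1/2$ if $r=0$.

Let $n\ge2$, $\Delta(t)=n^{-1}\sum_je^{itY_j}$, and $\tau=2\sqrt{n-1}/n$. For $\tau\le|z|\le1$, let $S(z)$ be the solution of larger modulus of the self-consistency equation

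$$S=\frac{nz}{n-1+|S|^{-2}}, \tag{4}$$

and put $S(z)=0$ for $|z|<\tau$. Explicitly,

$$S(z)=\frac{nz}{2(n-1)}\Bigl(1+\sqrt{1-\tau^2/|z|^2}\Bigr),\qquad \tau\le|z|\le1. \tag{5}$$

With $W(t)=S(\Delta(t))$ and a nonrandom cutoff $T$ (denoted $\tilde t$ in [9]), the estimator is

$$\widehat f_{\rm sc}(x)=\frac1{2\pi}\int_{-T}^Te^{-itx}\frac{W(t)}{\phi_\varepsilon(t)}\,dt. \tag{6}$$

The regularity conditions (A1)–(A3), listed in the Appendix, say that $\phi_f$ is integrable, $\phi_\varepsilon$ has no zeros, and $T\to\infty$. We use the continuous version of $f$.

**Theorem 1.** *Under (A1)–(A3),*

$$2\pi\,E\sup_x|\widehat f_{\rm sc}(x)-f(x)|\le\frac3{\sqrt n}\int_{-T}^T\frac{dt}{|\phi_\varepsilon(t)|}+\int_{|t|>T}|\phi_f(t)|\,dt. \tag{7}$$

*The right side tends to zero in either of the following cases.*

(a) *The error is super smooth and $T=o((\log n)^{1/\beta})$.*

(b) *The error is ordinary smooth and $T=o(n^{1/(2\beta_0+2)})$.*

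*In particular, in these cases $\widehat f_{\rm sc}(x)\xrightarrow{P}f(x)$ for every $x$.*

*Remark 2.* Condition (a) is equivalent to that of [9], because $\log(n(\log n)^{-\gamma})\sim\log n$ for every fixed $\gamma$. The proof in [9] splits the error into three integrals and divides one of them into accepted and rejected frequencies. It estimates another by the Cauchy–Schwarz inequality and a lemma of Butucea and Tsybakov, and it then repeats the calculation for the second kind of error. The proof below needs none of these steps, and the kind of error enters only in its last line.

To state the risk bounds, put $\gamma=(1+2\beta_0-\beta)_+/\beta$ when $\beta>0$, fix any $K>0$, and define

$$\begin{aligned}
T_n&=\Bigl\{\tfrac2{5b}\log\bigl(n(\log n)^{-\gamma}\bigr)\Bigr\}^{1/\beta},&\rho_n&=n^{-1/5}(\log n)^{\gamma/5}&&\text{if }\beta>0,\\
T_n&=Kn^{3/(10\beta_0+5)},&\rho_n&=n^{-2/5}&&\text{if }\beta=0.
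\end{aligned} \tag{8}$$

**Theorem 3.** *Suppose that (A1)–(A3) hold, $f\in\mathcal F_{r,a,\delta}(m)$, and $T\le T_n$.*

(i) *The integrated risk satisfies*

$$E\|\widehat f_{\rm sc}-f\|^2=O\bigl((1+T^2)^{-\delta}e^{-2aT^r}+\rho_n\bigr). \tag{9}$$

(ii) *The pointwise risk satisfies*

$$\sup_xE|\widehat f_{\rm sc}(x)-f(x)|^2=O\bigl(T^{1-r-2\delta}e^{-2aT^r}+\rho_n\bigr), \tag{10}$$

*provided that the parameters lie in neither of the ranges*

(E1) $\beta=r=0$ *and* $4\beta_0+2<6\delta<4\beta_0+7$;

(E2) $0<\beta=r<1$ *and* $b=4a$.

*In range (E2), the bound (10) holds with $T^{1-\beta}\rho_n$ in place of $\rho_n$.*

In [9] the cutoff condition is written $T=O(T_n)$, and no range is excluded. Section 3 shows that an arbitrary constant is not permissible for super smooth errors and that (10) fails in range (E1). We do not settle whether the logarithmic factor $T^{1-\beta}$ is needed in range (E2).

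### 2.2. Error Distribution Is Unknown

Let $\widehat\phi_\varepsilon$ be the empirical characteristic function of $M$ independent copies of $\varepsilon$, independent of the $Y_j$. Put $q(t)=1/\widehat\phi_\varepsilon(t)$ if $|\widehat\phi_\varepsilon(t)|\ge M^{-1/2}$, and $q(t)=0$ otherwise. The estimator becomes

$$\widetilde f_{\rm sc}(x)=\frac1{2\pi}\int_{-T}^Te^{-itx}q(t)W(t)\,dt. \tag{11}$$

**Theorem 4.** *Suppose that (A1)–(A3) hold and $M\to\infty$. Let $T=o((\log n)^{1/\beta})$ if the error is super smooth, and $T=o(n^{1/(2\beta_0+1)})$ if it is ordinary smooth. Then $\sup_xE|\widetilde f_{\rm sc}(x)-f(x)|^2\to0$.*

*Remark 5.* This contains all four cases of Theorem 4 of [9]. No growth rate for $M$ and no smoothness class for $f$ are required.

**Theorem 6.** *Suppose that (A1)–(A3) hold, $f\in\mathcal F_{r,a,\delta}(m)$, and $T\le T_n$. Then $\widetilde f_{\rm sc}$ satisfies (9) in each of the following cases.*

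(a) *$\beta>0$ and $M\ge n(\log n)^{-c}$ for some fixed $c\ge0$.*

(b) *$0<\beta<r$ and $M\ge n^{1/5}(\log n)^{-\gamma/5}$.*

(c) *$\beta=0$ and $M\ge n^{2/5+6(\beta_0-\delta)_+/(10\beta_0+5)}$.*

Case (a) includes the corresponding case of [9], where $\beta\ge r$ and $c$ has a particular value.

## 3. Counterexamples

The next result explains the restriction $T\le T_n$ and the exclusion of (E1).

**Proposition 7.** (a) *Let $\varepsilon$ be standard normal, let $f$ satisfy (A1), and take $T=2\sqrt{\log n}$, so that $T=O(T_n)$. Then $E\|\widehat f_{\rm sc}-f\|^2\to\infty$. The same holds for $\widetilde f_{\rm sc}$ if $M\ge n^5$.*

(b) *Let $\beta_0>0$ and $\delta>1/2$ satisfy (E1), and take $T=n^{3/(10\beta_0+5)}$. Let $\phi_\varepsilon(t)=(1+t^2)^{-\beta_0/2}$ and $\phi_f(t)=(1+t^2)^{-p/2}$ with $p>\delta+1/2$. Then $f\in\mathcal F_{0,a,\delta}(m)$ for some $m$, and for some $c>0$ and all large $n$,*

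$$E|\widehat f_{\rm sc}(0)-f(0)|^2\ge c\,n^{-(p-1)/(p+\beta_0)}. \tag{12}$$

*For $p$ close enough to $\delta+1/2$, this contradicts (10).*

Both laws in (b) are laws of differences of two independent gamma variables. For example, take $\beta_0=1$, $p=2$, and $\delta=7/5$. Then $f$ is the Laplace density and $T=n^{1/5}$. The bound (10) would be $O(n^{-9/25})$, whereas the risk at zero is at least $cn^{-1/3}$.

## Appendix

## Proofs of Theorems

The regularity conditions are those of [9]:

(A1) $f\in L^2(\mathbb R)$ and $\phi_f\in L^1(\mathbb R)$;

(A2) $\phi_\varepsilon(t)\ne0$ for all $t$;

(A3) $T\to\infty$ as $n\to\infty$.

By (A2) and continuity, (2) holds on the whole line. For a complex random variable, write $\|\xi\|_P=(E|\xi|^2)^{1/2}$ and $\operatorname{Var}\xi=\|\xi-E\xi\|_P^2$. Constants $C$ do not depend on $n$, $M$, $T$, or $x$.

### The main theorem

**Lemma A.1.** *For $|z|\le1$ we have $|S(z)-z|\le2/\sqrt n$. Consequently, $\|W(t)-\phi_Y(t)\|_P\le3/\sqrt n$ for all $t$.*

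*Proof.* If $|z|<\tau$, then $|S(z)-z|=|z|<2/\sqrt n$. Otherwise, by (4), $S(z)$ has the argument of $z$, and its modulus $\rho$ is the larger root of

$$|z|=\rho+\frac{\rho^{-1}-\rho}{n}.$$

The two roots have product $1/(n-1)$, so $\rho\ge(n-1)^{-1/2}$. From that point on, the right side increases, and it equals $1$ at $\rho=1$. Hence $\rho\le1$, and $0\le|z|-\rho\le1/(n\rho)\le1/\sqrt n$.

The second assertion follows because $\Delta(t)$ has mean $\phi_Y(t)$ and variance at most $1/n$. □

*Proof of Theorem 1.* By Fourier inversion and $\phi_f=\phi_Y/\phi_\varepsilon$,

$$2\pi\sup_x|\widehat f_{\rm sc}(x)-f(x)|\le\int_{-T}^T\frac{|W-\phi_Y|}{|\phi_\varepsilon|}+\int_{|t|>T}|\phi_f|.$$

Taking expectations and using Lemma A.1 gives (7). The tail integral tends to zero by (A1) and (A3). By (2), $\int_{-T}^T|\phi_\varepsilon|^{-1}$ is $n^{o(1)}$ in case (a) and $O(T^{\beta_0+1})=o(\sqrt n)$ in case (b). □

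This completes the proof of the main theorem. The remainder concerns the other statements.

### Integrated risk

L'Hôpital's rule gives, for $T\ge1$,

$$\begin{gathered}
\int_0^Tv\asymp T^{1-\beta}v(T),\qquad \int_1^T\frac{v(t)}t\,dt\le CT^{-\beta}v(T),\\
\int_0^T\sqrt v\le CT^{1-\beta}\sqrt{v(T)},\qquad \int_T^\infty\frac1w\le\frac{CT^{1-r}}{w(T)}.
\end{gathered} \tag{A.1}$$

The first relation and (8) yield

$$T^{1-\beta}v(T)/n\le C\,T_n^{1-\beta}v(T_n)/n\le C\rho_n\qquad(1\le T\le T_n). \tag{A.2}$$

The next lemma is a form of Lemma 2.1 of Neumann [7], proved here for completeness.

**Lemma A.2.** *For every $t$, $\|q\phi_\varepsilon\|_P\le2$ and $\|1-q\phi_\varepsilon\|_P\le4\min\{1,M^{-1/2}|\phi_\varepsilon|^{-1}\}$.*

*Proof.* Let $\xi=\sqrt M|\widehat\phi_\varepsilon-\phi_\varepsilon|$. The centered summands have modulus at most $2$ and variance at most $1$. Hence $E\xi^2\le1$ and $E\xi^4\le\{4M+3M(M-1)\}/M^2\le4$.

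If $q\ne0$, then $|1-q\phi_\varepsilon|=|q|\xi/\sqrt M\le\xi$ and $\sqrt M|\phi_\varepsilon||1-q\phi_\varepsilon|=\xi|q\phi_\varepsilon|$. If $q=0$, then $\sqrt M|\phi_\varepsilon|\le1+\xi$. In both cases,

$$|q\phi_\varepsilon|\le1+\xi,\qquad \sqrt M|\phi_\varepsilon||1-q\phi_\varepsilon|\le1+\xi+\xi^2.$$

Take norms, and use $\|1-q\phi_\varepsilon\|_P\le1+\|q\phi_\varepsilon\|_P$ for the remaining bound. □

From now on, $f^*$ denotes either estimator. For known errors we set $q=1/\phi_\varepsilon$ and $M=\infty$. Define

$$\eta(t)=|\phi_f(t)|\min\{1,\sqrt{v(t)/M}\},$$

which vanishes when $M=\infty$. We have $qW-\phi_f=q(W-\phi_Y)+(q\phi_\varepsilon-1)\phi_f$. Since $q$ and $W$ are independent, the two lemmas give

$$\|q\|_P\le C\sqrt v,\qquad \|q(W-\phi_Y)\|_P\le C\sqrt{v/n},\qquad \|(q\phi_\varepsilon-1)\phi_f\|_P\le C\eta. \tag{A.3}$$

*Proofs of Theorem 3(i) and Theorem 6.* The function $w$ is bounded away from zero and eventually increasing. By Parseval's identity, (3), and (A.1)–(A.3), for large $n$,

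$$E\|f^*-f\|^2\le C\Bigl\{\frac1n\int_0^Tv+\int_T^\infty|\phi_f|^2+\int_0^T\eta^2\Bigr\}\le C\Bigl\{\rho_n+\frac1{w(T)}+\frac1M\sup_{[0,T]}\frac vw\Bigr\}.$$

With $M=\infty$ this is Theorem 3(i). For Theorem 6 it remains to bound the last term.

In case (b), $v/w$ is bounded and $1/M\le\rho_n$. In case (c), the supremum is at most $CT^{2(\beta_0-\delta)_+}\le CMn^{-2/5}$.

In case (a) with $r=0$, the term is at most $n^{-1/5+o(1)}$. This is negligible against $1/w(T)\ge C^{-1}(\log n)^{-2\delta/\beta}$.

In case (a) with $r>0$, we have $v/w\le n^{(4/5)2^{-\beta}+o(1)}$ on $[0,T_n/2]$. On $[T_n/2,T_n]$ we have $v/w\le Cn^{4/5}(\log n)^Ce^{-2a(T_n/2)^r}$, and the exponential factor decays faster than any power of $\log n$. The term is therefore $o(n^{-1/5})$. □

### Pointwise risk

The variance calculation in [9, (A.12)] treats the estimator as an average of independent terms, although its kernel depends on the whole sample. The following lemma replaces that step. Its proof combines a Fourier argument familiar from the theory of dilated functions [10] with the standard martingale decomposition of a variance (compare [11]).

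**Lemma A.3.** *Under (A1), there are $t_0\ge1$ and $C$, depending only on the law of $Y$, with the following property. If $T\ge t_0$ and $F_t$ is a bounded measurable function of $(t,e^{itY_1},\dots,e^{itY_n})$, then*

$$\operatorname{Var}\int_{t_0}^TF_t\,dt\le CT\int_{t_0}^T\operatorname{Var}(F_t)\,\frac{dt}t.$$

*Proof.* Since $\phi_Y$ is integrable, the density $f_Y$ of $Y$ is bounded and continuous. Choose an interval of length $\ell$ on which $f_Y\ge c>0$, and put $t_0=\max(1,2\pi/\ell)$.

First consider a single observation. Write $F_t=g_t(tY)$, where $g_t$ is $2\pi$-periodic with Fourier coefficients $c_k(t)$. Subtracting a nonrandom function of $t$, we may assume $c_0=0$. Set $c_k(t)=0$ outside $[t_0,T]$. For $t\ge t_0$, complete periods of $y\mapsto g_t(ty)$ cover at least half of the chosen interval. Therefore

$$\operatorname{Var}F_t\ge\frac{c\ell}2\cdot\frac1{2\pi}\int_0^{2\pi}|g_t-EF_t|^2\ge\frac{c\ell}2\sum_k|c_k(t)|^2. \tag{A.4}$$

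Put $H(y)=\int_{t_0}^Tg_t(ty)\,dt$. If the $g_t$ are trigonometric polynomials of bounded degree, the substitution $u=kt$ gives

$$H(y)=\int e^{iuy}\sum_{k\ne0}\frac{c_k(u/k)}{|k|}\,du.$$

Only indices $k$ with the sign of $u$ and with $|k|\ge|u|/T$ contribute, and the sum of $|u|/k^2$ over these indices is at most $2T$. Plancherel's identity and the Cauchy–Schwarz inequality yield

$$\int|H|^2\le4\pi T\sum_k\int|c_k(u/k)|^2\frac{du}{|u|}=4\pi T\int_{t_0}^T\sum_k|c_k(t)|^2\frac{dt}t.$$

For general $g_t$, apply this to the Fejér means and use Fatou's lemma. These means converge boundedly almost everywhere, and their coefficients are at most $|c_k(t)|$ in modulus. Now $\operatorname{Var}H(Y)\le\|f_Y\|_\infty\int|H|^2$, so (A.4) proves the claim for one observation.

For $n$ observations, let $D_jF=E(F\mid Y_1,\dots,Y_j)-E(F\mid Y_1,\dots,Y_{j-1})$. Given $Y_1,\dots,Y_{j-1}$, the variable $D_jF_t$ is a centered bounded function of $(t,e^{itY_j})$. Apply the one-observation case conditionally, take expectations, and sum over $j$, using $\operatorname{Var}F=\sum_jE|D_jF|^2$ on both sides. □

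**Lemma A.4.** *For $t>0$, $|EW(t)-\phi_Y(t)|\le3\chi(t)$, where $\chi(t)=\sum_{k\ne0}|\phi_Y(kt)|$.*

*Proof.* Let $R=W(t)-\Delta(t)$. Then $ER=EW(t)-\phi_Y(t)$ and $|R|\le2/\sqrt n$, which settles the case $n\chi^2>1$.

Otherwise, $tY$ modulo $2\pi$ has a density $h$ with respect to the uniform law, and the mean of $h^2$ is at most $1+\chi^2$. Let $E_0$ denote expectation when the phases $\theta_j=tY_j$ are independent and uniform. Since $S$ commutes with rotations, $E_0R=0$. Hence

$$|ER|=\Bigl|E_0\Bigl[R\Bigl(\prod_jh(\theta_j)-1\Bigr)\Bigr]\Bigr|\le\frac2{\sqrt n}\sqrt{(1+\chi^2)^n-1}\le2\sqrt2\,\chi.\qquad\square$$

**Lemma A.5.** *Under (A1) and (A2), for $t_0\le U\le T$,*

$$\sup_xE|f^*(x)-f(x)|^2\le C\Bigl\{\frac{T^{1-\beta}v(T)}n+\frac{U^{2-2\beta}v(U)}n+\Bigl(\int_U^\infty|\phi_f|\Bigr)^2+\Bigl(\int_0^T\eta\Bigr)^2\Bigr\}.$$

*Proof.* Write $e_x(t)=e^{-itx}$. By conjugate symmetry, $\pi(f^*(x)-f(x))$ is the real part of

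$$\int_0^Ue_xq(W-\phi_Y)+\int_U^Te_xq(W-EW)+\int_U^Te_xq(EW-\phi_Y)+\int_0^Te_x(q\phi_\varepsilon-1)\phi_f-\int_T^\infty e_x\phi_f.$$

The first and fourth terms are bounded by Minkowski's inequality, (A.3), and (A.1). The fifth is at most $\int_U^\infty|\phi_f|$.

For the second term, apply Lemma A.3 conditionally on the noise sample. Since $\operatorname{Var}W\le9/n$ and $E|q|^2\le Cv$, its second moment is at most

$$\frac{CT}n\int_1^T\frac{v(t)}t\,dt\le\frac{CT^{1-\beta}v(T)}n.$$

For the third term, note that $\sqrt{v(t)/v(kt)}\le Ck^{-\beta_0}e^{-bk^\beta}$ for $t,k\ge1$. By Lemma A.4, the norm of this term is at most

$$C\int_U^\infty\chi\sqrt v\le C\sum_{k\ge1}k^{-\beta_0}e^{-bk^\beta}\int_U^\infty|\phi_f(kt)|\,dt\le C\sum_{k\ge1}k^{-1-\beta_0}e^{-bk^\beta}\int_U^\infty|\phi_f|.$$

The last series converges for both kinds of error. □

*Proof of Theorem 3(ii).* Put $V(U)=U^{2-2\beta}v(U)/n$ and $B(U)=U^{1-r}/w(U)$. By the Cauchy–Schwarz inequality, (3), and (A.1), $(\int_U^\infty|\phi_f|)^2\le CB(U)$. Lemma A.5 and (A.2) thus bound the risk by $C\{\rho_n+V(U)+B(U)\}$, while (10) asks for $O(\rho_n+B(T))$.

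Take first $U=T$, so that $V(T)\le CT^{1-\beta}\rho_n$. This proves (10) for $\beta\ge1$ and gives the assertion about (E2). The same choice covers two further cases.

- Let $\beta>0$, with either $r<\beta$, or $r=\beta$ and $4a<b$. Then $V(T)\le n^{-1/5+o(1)}$ and $B(T)\ge n^{-\lambda+o(1)}$, where $\lambda=0$ or $\lambda=4a/(5b)<1/5$, respectively.
- Let $\beta=r=0$ and $6\delta\le4\beta_0+2$. Then $V(T)/B(T)\le CT^{2\beta_0+1+2\delta}/n\le C$.

In the remaining cases take $U=\min(T,U_n)$ with $U_n\to\infty$. Since $V$ is eventually increasing, it suffices to arrange $V(U_n)+B(U_n)=O(\rho_n)$.

- Let $\beta>0$, with either $r>\beta$, or $r=\beta$ and $4a>b$. Choose $\theta\in(0,1)$, with $4a\theta>b$ if $r=\beta$, and put $U_n=\theta^{1/\beta}T_n$. Then $V(U_n)=n^{4\theta/5-1+o(1)}$. Also, $B(U_n)=n^{-4a\theta/(5b)+o(1)}$ if $r=\beta$, and $B(U_n)$ is smaller than any power of $n$ if $r>\beta$. Both are $o(n^{-1/5})$.
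- Let $\beta=0$, with either $r>0$ or $6\delta\ge4\beta_0+7$. For $U_n=n^{3/(10\beta_0+10)}$, both terms are $O(n^{-2/5})$.

These cases exhaust the parameters outside (E1) and (E2). □

*Proof of Theorem 4.* Apply Lemma A.5 with $U=\min(T,\log\log n)$. The first term tends to zero by the condition on $T$, and the second is at most $n^{-1+o(1)}$. The third tends to zero by (A1) and (A3). The fourth tends to zero by dominated convergence, since $\eta\le|\phi_f|$ and $M\to\infty$. □

### The counterexamples

*Proof of Proposition 7.* Suppose that $t_n\to\infty$ and $\sqrt n\,\phi_Y(t_n)\to\mu$. Then $\phi_Y(t_n)$ and $\phi_Y(2t_n)$ tend to zero, and the central limit theorem for bounded triangular arrays gives

$$\sqrt n\,\Delta(t_n)\Rightarrow\mu+Z, \tag{A.5}$$

where $Z$ has density $\pi^{-1}e^{-|z|^2}$ on $\mathbb C$.

(a) Here (A.5) holds with $\mu=0$ for every sequence $t_n\in[T-1,T]$. Thus $P(|\Delta(t)|\ge\tau)\to P(|Z|\ge2)>0$ uniformly on that interval. On the event $|\Delta(t)|\ge\tau$ we have $|W(t)|^2\ge1/(n-1)$. Parseval's identity gives

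$$E\|\widehat f_{\rm sc}\|^2\ge cn^{-1}e^{(T-1)^2}\to\infty.$$

If $M\ge n^5$, Lemma A.2 gives $\|1-q\phi_\varepsilon\|_P\le4/\sqrt n$ on $[0,T]$. By independence, the same lower bound holds for $\widetilde f_{\rm sc}$.

(b) Membership in the class follows from $p>\delta+1/2$. Let $U=n^{1/(2p+2\beta_0)}$. Since $6p>4\beta_0+5$, we have $T/U\to\infty$. Put $e_n(s)=\sqrt n\operatorname{Re}E(\Delta-W)(Us)$. Dropping the positive tail $\int_T^\infty\phi_f$ and substituting $t=Us$ gives

$$\pi\{f(0)-E\widehat f_{\rm sc}(0)\}\ge U^{1-p}\int_0^{T/U}(U^{-2}+s^2)^{\beta_0/2}e_n(s)\,ds. \tag{A.6}$$

Lemmas A.1 and A.4 show that $|e_n(s)|\le C\min(1,s^{-p-\beta_0})$. Since $p>1$, the integrand has an integrable majorant independent of $n$.

By (5), $\sqrt n(\Delta-W)=\zeta\psi_n(|\zeta|)$, where $\zeta=\sqrt n\Delta$. The functions $\psi_n$ converge locally uniformly, away from $\rho=2$, to the positive function

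$$\psi(\rho)=1\quad(\rho<2),\qquad \psi(\rho)=\tfrac12\bigl(1-\sqrt{1-4/\rho^2}\bigr)\quad(\rho>2).$$

Since $|\sqrt n(\Delta-W)|\le2$, it follows from (A.5) that, for each $s>0$,

$$e_n(s)\to E\bigl[\operatorname{Re}(\mu+Z)\,\psi(|\mu+Z|)\bigr],\qquad \mu=s^{-p-\beta_0}>0.$$

This limit is positive, because for $x>0$ the density of $\mu+Z$ is larger at $x+iy$ than at $-x+iy$. By dominated convergence, the integral in (A.6) has a positive limit. The squared bias is therefore at least $cU^{2-2p}$, which is (12).

As $p\downarrow\delta+1/2$, the exponent $(p-1)/(p+\beta_0)$ tends to $(2\delta-1)/(2\delta+2\beta_0+1)$. The two inequalities in (E1) say exactly that this number is smaller than both $3(2\delta-1)/(10\beta_0+5)$ and $2/5$. These are the decay exponents of the two terms in (10). □
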